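\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Approximability of single machine scheduling with uncertain weights or processing times and an arbitrary OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the problem $1|prec|\sum w_jC_j$ in which either the job weights or the processing times vary over $K$ scenarios, and a schedule is evaluated by the Ordered Weighted Averaging (OWA) operator. For unbounded $K$, constant approximation ratios were known for nonincreasing OWA weights and for the Hurwicz criterion. We define an explicit index $H\geq 1$ of an arbitrary vector of OWA weights and give a polynomial algorithm with ratio $O(\min\{H\log 2H,\sqrt K\})$. For quantiles (value at risk) we get the ratio $2\kappa/(\kappa-1)+\epsilon$, provided that $\kappa>1$ times more scenarios may be disregarded. Assuming the Small Set Expansion Hypothesis and P$\neq$NP, we prove three lower bounds. For the weights generated by any fixed quantifier, no ratio below the index of the quantifier is possible. The order $H\log H$ is optimal as a function of $H$. The factor $2\kappa/(\kappa-1)$ is optimal for every $\kappa>1$. Under the same assumptions, a quantifier admits a constant ratio if and only if it satisfies a doubling condition.
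\end{abstract}

\section{Introduction}

When a schedule must be fixed before its parameters are known, it has one cost for each scenario, and these costs have to be aggregated. The robust approach takes the largest one~\cite{KY97}. The \emph{Ordered Weighted Averaging} operator (OWA) of Yager~\cite{YA88} sorts the costs and gives a separate weight to each rank. It covers the maximum, the average, the Hurwicz criterion, trimmed means and all quantiles. The weights are often generated by a fixed function, called a \emph{quantifier}~\cite{YA96}. For equally likely scenarios this gives the criteria of Yaari's dual theory of choice~\cite{Ya87}, also known as distortion risk measures. Kasperski and Zieli\'nski~\cite{KZ16} introduced OWA into single machine scheduling and showed that the complexity of a problem changes sharply with the OWA weights. Our goal is to describe this dependence for the weighted sum of completion times.

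Let us recall what is known. The deterministic problem $1|prec|\sum w_jC_j$ is approximable within~2~\cite{HA97,SH96}, which is optimal under a variant of the Unique Games Conjecture~\cite{BK09}. The minmax version of $1||\sum C_j$ is NP-hard for two scenarios~\cite{YY02}. If processing times and job weights are both uncertain, then the median cannot be approximated within any factor unless P=NP~\cite{KZ16}. We therefore consider the case in which one of these two groups of parameters is deterministic. It includes the total flow time with arbitrarily correlated processing times. For this case Mastrolilli, Mutsanas and Svensson~\cite{MNO13} gave a 2-approximation algorithm for the maximum. It was extended in~\cite{KZ16} to nonincreasing OWA weights and to the Hurwicz criterion. These results rely on convexity: OWA is convex when its weights are nonincreasing, and the Hurwicz criterion is a minimum of $K$ convex functions. For quantiles, a 2-approximation algorithm was known when the number $K$ of scenarios is constant, and a lower bound of $6/5$ was known for $1||\sum C_j$ when $K$ is a part of the input~\cite{KZ19}.

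In this paper the OWA weights $\pmb v=(v_1,\dots,v_K)$ are arbitrary and $K$ is a part of the input. Let $V(s)=v_1+\dots+v_s$ be the total weight of the $s$ largest costs. The relevant parameter turns out to be the \emph{index}
$$H(\pmb v)=\max_{s<K}\ \frac{s\,V(s)}{V(1)+\dots+V(s)}.$$
A quantifier $Q$ has an analogous index $H(Q)$, which bounds the indices of all the vectors it generates. We obtain the following results. The algorithms are deterministic and unconditional. The lower bounds in the first two items use precedence constraints and assume the Small Set Expansion Hypothesis (SSEH)~\cite{RS10} and P$\neq$NP.
\begin{enumerate}
\item For every $\pmb v$ the problem is approximable within $O(H\log 2H)$, where $H=H(\pmb v)$ (Theorem~\ref{thmmain}). For every quantifier $Q$, no ratio smaller than $H(Q)$ is possible (Theorem~\ref{thmhq}). Both ends of this range are attained up to constant factors (Theorem~\ref{thmhlog} and Corollary~\ref{corpow}). In particular, $Q$ admits a constant ratio exactly when $Q(t)=O(Q(t/2))$ on $(0,1)$ (Corollary~\ref{cordich}).
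\item The $k$th largest cost disregards the $k-1$ worst scenarios. If the algorithm may disregard $\kappa(k-1)$ scenarios, for a fixed $\kappa>1$, then the approximation threshold is exactly $2\kappa/(\kappa-1)$ (Theorems~\ref{thmhbi} and~\ref{thmbi}).
\item For every $\pmb v$, including the median, the problem is approximable within $O(\sqrt K)$ (Theorem~\ref{thmsqrt}). Under the Exponential Time Hypothesis (ETH), the median is hard to approximate within $n^{1/(\log\log n)^{O(1)}}$ already for $1||\sum C_j$ with $n$ jobs (Theorem~\ref{thmmed}).
\end{enumerate}

The algorithms use a time-indexed relaxation in which a scenario that is served to a degree $u\in[0,1]$ pays only for the earliest $u$-fraction of each job. Sequencing by fractional completion times goes back to~\cite{HA97,PSW98,SH96}, and Lemma~\ref{lemround} adapts the volume argument used there. A trade-off of the form $(\kappa,\kappa/(\kappa-1))$ was obtained by Xie and Ahmed~\cite{XA20} for chance-constrained covering programs, where a solution can be repaired by scaling it up. Square-root ratios are known for the related Minimum $k$-Union problem~\cite{CDKKR18}. Our lower bounds start from two theorems of Manurangsi~\cite{MA17,MA18}, and the bipartite precedence structure is of the type used by Bansal and Khot~\cite{BK09}.

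Section~\ref{secform} formulates the problem. Section~\ref{sechard} contains the lower bounds and Section~\ref{secalg} the algorithms. These two sections can be read independently.

\section{Problem formulation}
\label{secform}

A set $J$ of $n$ jobs is processed on one machine without preemption or idle time. We write $j\rightarrow j'$ if $j$ must precede $j'$. A \emph{schedule} $\pi$ is a permutation of $J$ that respects these constraints. There are $K$ scenarios $S_1,\dots,S_K$. Under $S_i$, job $j$ has a nonnegative rational processing time $p_j(S_i)$ and weight $w_j(S_i)$, and $f(\pi,S_i)$ is the weighted sum of the completion times in $\pi$. We write $[K]=\{1,\dots,K\}$ and $[x]^+=\max\{0,x\}$. Logarithms are binary.

Throughout the paper $\cP$ denotes $1|prec|\sum w_jC_j$ \emph{with deterministic processing times or deterministic job weights}. Exchanging processing times with weights, and reversing both the precedence constraints and the schedule, preserves all costs (see~\cite{KZ16,MNO13}). So we may assume that the processing times $p_j$ are deterministic and
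$$f(\pi,S_i)=\sum_{j\in J}w_j(S_i)C_j(\pi).$$

The input also contains nonnegative rationals $v_1,\dots,v_K$ that sum to~1. The value $\OWA(\pi)$ is the sum, over $k\in[K]$, of $v_k$ times the $k$th largest cost of $\pi$. The problem \textsc{Min-Owa}~$\cP$ is to minimize $\OWA(\pi)$, and $\OPT$ denotes its optimal value. Let $V(s)=v_1+\dots+v_s$, with $V(0)=0$, and let $N(\pi,\theta)$ be the number of scenarios with $f(\pi,S_i)>\theta$. The $k$th largest cost exceeds $\theta$ exactly when $N(\pi,\theta)\geq k$. Hence
\begin{equation}
\label{layer}
\OWA(\pi)=\int_0^\infty V(N(\pi,\theta))\,d\theta .
\end{equation}

A \emph{quantifier} is a nondecreasing function $Q:[0,1]\to[0,1]$ with $Q(0)=0$ and $Q(1)=1$. It need not be continuous. We assume that its values at rational points are rational and computable in polynomial time. For each $K$ it generates the weights with $V(s)=Q(s/K)$. We denote the problem restricted to these weights by \textsc{Min-Owa}$_Q$~$\cP$. The \emph{indices} of $\pmb v$ and $Q$ are
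$$H(\pmb v)=\max_{s\in[K-1]}\frac{sV(s)}{\sum_{k=1}^sV(k)},\qquad H(Q)=\sup_{0<q<1}\frac{q\,Q(q)}{\int_0^qQ(t)\,dt},$$
where $0/0=1$, $a/0=\infty$ for $a>0$, and $H(\pmb v)=1$ if $K=1$. Clearly $1\leq H(\pmb v)\leq K$. If $\pmb v$ is generated by $Q$, then $\sum_{k\leq s}V(k)\geq K\int_0^{s/K}Q(t)\,dt$, so
\begin{equation}
\label{hvq}
H(\pmb v)\leq H(Q).
\end{equation}
Table~\ref{tabsc} gives some examples.

\begin{table}[ht]
\centering
\caption{Some special cases of \textsc{Min-Owa}~$\cP$ and their indices.}\label{tabsc}
\begin{tabular}{lll}
\hline
Criterion & Weights & Index\\ \hline
Risk averse (maximum, average) & $v_1\geq\dots\geq v_K$ & less than $2$\\
Hurwicz & $v_1=\alpha$, $v_K=1-\alpha$ & $1$\\
Power quantifier & $V(s)=(s/K)^d$ & at most $d+1$\\
\textsc{Min-Quant}$(k)$, $k<K$ & $v_k=1$ & $k$\\
\textsc{Min-Median}, $K\geq3$ & $v_{\lfloor K/2\rfloor+1}=1$ & $\lfloor K/2\rfloor+1$\\ \hline
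\end{tabular}
\end{table}

A \emph{$(\kappa,A)$-approximation algorithm} for \textsc{Min-Quant}$(k)$~$\cP$, where $k$ is a part of the input, returns in polynomial time a schedule $\pi$ such that
$$N(\pi,A\cdot\OPT)\leq\kappa(k-1).$$
For $\kappa=1$ this is an ordinary $A$-approximation algorithm.

\section{Hardness of the problem}
\label{sechard}

In this section we first construct a family of bipartite precedence graphs. We then apply it to quantiles and to general quantifiers. The last subsection treats the median without precedence constraints.

\subsection{The precedence graphs}

We use SSEH only through the following result.

\begin{thm}[\cite{MA18}]
\label{thmbic}
Assume SSEH. For every $\delta>0$ it is NP-hard to distinguish, for a bipartite graph with $\nu$ vertices on each side, whether it contains a biclique with at least $(1/2-\delta)\nu$ vertices on each side, or no biclique with at least $\delta\nu$ vertices on each side.
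\end{thm}

Let $G$ be a bipartite graph with sides $X$ and $Y$. The \emph{density} of a subset of a side is the fraction of that side which it contains. We call $G$ \emph{$\gamma$-spreading} if every subset of $X$ of density at least $\gamma$ has a neighborhood of density at least $1-\gamma$.

Given an ordering of $Y$, its $l$th vertex has \emph{position} $l/|Y|$. For $x\in X$ let $r(x)$ be the largest position of a neighbor of $x$, or $0$ if $x$ has no neighbor. We call $G$ \emph{$\gamma$-ordered} if there is an ordering of $Y$ such that, for every $\xi\geq0$,
\begin{equation}
\label{ordered}
\text{the set }\{x\in X: r(x)>\xi\}\text{ has density at most }[1-\xi+\gamma]^+.
\end{equation}
The product $G_1\times G_2$ has sides $X_1\times X_2$ and $Y_1\times Y_2$. Two pairs are adjacent if they are adjacent in both coordinates.

\begin{lem}
\label{lemprod}
If $G_1$ is $\gamma_1$-spreading and $G_2$ is $\gamma_2$-spreading, then $G_1\times G_2$ is $(\gamma_1+\gamma_2)$-spreading.
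\end{lem}
\begin{proof}
Let $U\subseteq X_1\times X_2$ have density at least $\gamma_1+\gamma_2$. Let $X'$ be the set of those $x_1$ for which $\{x_2:(x_1,x_2)\in U\}$ has density at least $\gamma_2$. The density of $U$ exceeds that of $X'$ by at most $\gamma_2$, so $X'$ has density at least $\gamma_1$. If $y_1$ is a neighbor of $X'$, then $(y_1,y_2)$ is a neighbor of $U$ for a set of $y_2$ of density at least $1-\gamma_2$. So the neighborhood of $U$ has density at least $(1-\gamma_1)(1-\gamma_2)\geq1-\gamma_1-\gamma_2$.
\end{proof}

\begin{lem}
\label{lemgap}
Assume SSEH. For every sufficiently small $\gamma>0$ it is NP-hard to distinguish $\gamma$-ordered graphs from $\gamma$-spreading graphs.
\end{lem}
\begin{proof}
Choose an integer $d$ with $2^{-d}\leq\gamma/2$ and put $\delta=\gamma/(4d)$. Take a graph from Theorem~\ref{thmbic}, where we may assume that $\nu\geq1/\delta$. Let $G_0$ be its bipartite complement and let $G$ be the product of $d$ copies of $G_0$. In the second case of Theorem~\ref{thmbic}, $G_0$ is $\delta$-spreading. Then $G$ is $\gamma$-spreading by Lemma~\ref{lemprod}.

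In the first case, there are sets $X'$ and $Y'$ on the two sides of $G_0$, with densities in $[1/2-\delta,1/2]$ and no edge between them. On the first side give label $0$ to $X'$ and label $1$ to the other vertices. On the second side give label $1$ to $Y'$ and label $0$ to the other vertices. Along an edge $xy$ of $G_0$, the label of $y$ is at most that of $x$.

Assign to a vertex of $G$, whose coordinates have labels $b_1,\dots,b_d$, the number $b=\sum_l2^{-l}b_l$. Then $b(y)\leq b(x)$ for every edge $xy$ of $G$. On each side, the distribution of $b$ is within total variation distance $d\delta$ of the uniform distribution on $\{0,2^{-d},\dots,1-2^{-d}\}$. Order $Y$ by nondecreasing~$b$.

Condition~(\ref{ordered}) is trivial for $\xi\geq1$. For $\xi<1$ put $\lambda=\xi-d\delta-2^{-d}$. The vertices $y$ with $b(y)\leq\lambda$ form a prefix of density at most $\xi$. Hence $r(x)>\xi$ implies $b(x)>\lambda$. Such vertices $x$ have density at most $1-\lambda+d\delta\leq1-\xi+\gamma$.
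\end{proof}

A bipartite graph $G$ defines a job set $J(G)=X\cup Y$. The jobs in $Y$ have processing time $1/|Y|$, the jobs in $X$ have processing time $0$, and $y\rightarrow x$ for every edge $xy$. If $G$ is $\gamma$-spreading, then in every schedule
\begin{equation}
\label{late}
\text{the jobs of $X$ completed before time $1-\gamma$ have density less than $\gamma$.}
\end{equation}
When we construct a schedule, we only give the order of $Y$. Each job of $X$ is placed as early as possible. A \emph{null scenario} is one in which all job weights are $0$.

\subsection{The $k$th largest cost criterion}

\begin{thm}
\label{thmhbi}
Assume SSEH. Let $\kappa>1$ and $A<2\kappa/(\kappa-1)$. Then \textsc{Min-Quant}$(k)$~$\cP$ has no $(\kappa,A)$-approximation algorithm unless P=NP.
\end{thm}
\begin{proof}
Choose a rational $\beta\in(1-1/\kappa,1)$ with $A\beta/2<1$. Choose $\gamma>0$ so small that
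\begin{equation}
\label{bipar}
A(\beta+\gamma)(1/2+\gamma)<\zeta:=(1-\sqrt{2\gamma})(1-2\gamma)\quad\text{and}\quad\kappa(1-\beta)<1-\sqrt{2\gamma}.
\end{equation}
Given a graph $G$ from Lemma~\ref{lemgap}, take the jobs $J(G\times G)$. For each $x\in X$ form a scenario $S_x$ in which the jobs $(x,x')$, $x'\in X$, have weight $1/|X|$ and all other jobs have weight $0$. Thus $K=|X|$. Put $k=\lfloor(1-\beta)K\rfloor+1$.

Suppose that $G$ is $\gamma$-ordered. Let $Y'$ consist of the vertices with positions at most $\beta+\gamma$. Process $Y'\times Y$ first, sorted by the position of the second coordinate. If $r(x)\leq\beta+\gamma$, then job $(x,x')$ is completed by time $(\beta+\gamma)r(x')$. By~(\ref{ordered}), the mean of $r(x')$ is at most $1/2+\gamma$, and at most $k-1$ vertices $x$ have $r(x)>\beta+\gamma$. Hence $\OPT\leq(\beta+\gamma)(1/2+\gamma)$. By~(\ref{bipar}), a $(\kappa,A)$-approximate schedule has cost at least $\zeta$ under fewer than $(1-\sqrt{2\gamma})K$ scenarios.

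Suppose that $G$ is $\gamma$-spreading, and fix any schedule. By Lemma~\ref{lemprod} and~(\ref{late}), the jobs $(x,x')$ completed before time $1-2\gamma$ have density less than $2\gamma$. By Markov's inequality, these jobs have total weight at most $\sqrt{2\gamma}$ under at least $(1-\sqrt{2\gamma})K$ scenarios. Under each such scenario the cost is at least $\zeta$. So the algorithm would distinguish the two cases.
\end{proof}

\subsection{The OWA criterion}

The index of a quantifier is always a lower bound on the ratio.

\begin{thm}
\label{thmhq}
Assume SSEH. For every quantifier $Q$, \textsc{Min-Owa}$_Q$~$\cP$ is not approximable within any constant $A<H(Q)$ unless P=NP.
\end{thm}
\begin{proof}
We may assume that $A\geq1$. Choose $q\in(0,1)$ with $qQ(q)>A\int_0^qQ(t)\,dt$. The integral is continuous in its upper limit. So there are a rational $q'\in(q,1)$ and an arbitrarily small $\gamma>0$ such that $(1-\gamma)q'\geq q$ and
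\begin{equation}
\label{qpar}
A\Big(\gamma+\frac1{q'}\int_0^{q'}Q(t)\,dt\Big)<(1-\gamma)Q(q).
\end{equation}
Given $G$ from Lemma~\ref{lemgap}, take the jobs $J(G)$. For each $x\in X$ form a scenario in which $x$ has weight $1$ and all other jobs have weight $0$. Replicate these scenarios equally often and add null scenarios, so that the non-null ones form a fraction $q'$ of all scenarios.

If $G$ is $\gamma$-ordered, process $Y$ in the corresponding order. Job $x$ is completed at time $r(x)$. By~(\ref{layer}) and~(\ref{ordered}),
$$\OPT\leq\gamma+\int_\gamma^{1+\gamma}Q\big(q'(1-\theta+\gamma)\big)\,d\theta=\gamma+\frac1{q'}\int_0^{q'}Q(t)\,dt .$$
If $G$ is $\gamma$-spreading, then by~(\ref{late}) every schedule has cost at least $1-\gamma$ under at least $(1-\gamma)q'K\geq qK$ scenarios. Hence $\OPT\geq(1-\gamma)Q(q)$. The theorem follows from~(\ref{qpar}).
\end{proof}

For some quantifiers a further logarithmic factor is lost. The reason is that different ranks can require very different fractions of their jobs to be processed early.

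\begin{thm}
\label{thmhlog}
Assume SSEH. For every $h=2^m$, where $m$ is a positive integer, there is a quantifier $Q$ with $H(Q)\leq h$ such that \textsc{Min-Owa}$_Q$~$\cP$ is not approximable within $(h\log h)/250$ unless P=NP.
\end{thm}
\begin{proof}
For $l\in[m]$ let $R_l(t)=(2^l/h)\,t^{2^l-1}$ for $0\leq t<1$, and $R_l(t)=1$ for $t\geq1$. Put $B=mh$, $Z=\sum_{l\in[m]}B^l$ and $q_l=\epsilon^{m+1-l}$, where a small rational $\epsilon\in(0,1/3]$ will be fixed later. Define
$$Q(t)=\frac1Z\sum_{l\in[m]}B^lR_l(t/q_l).$$
For $t<1$ we have $tR_l(t)=2^l\int_0^tR_l$. For $t\geq1$ we have $h\int_0^tR_l=1+h(t-1)\geq t$. So $tR_l(t)\leq h\int_0^tR_l$ for all $t$. This property is preserved by rescaling the argument and by positive combinations. Thus $H(Q)\leq h$.

Take $G$ from Lemma~\ref{lemgap} with $\gamma=\epsilon/2$. The job set consists of $m$ disjoint copies of $J(G)$. For each job $x\in X$ of copy $l$ form a scenario in which this job has weight $B^{-l}$ and all other jobs have weight $0$. These scenarios form \emph{group} $l$. Replicate them uniformly within each group and add null scenarios, so that group $l$ is a fraction $(1+\epsilon)q_l$ of all scenarios. By~(\ref{layer}),
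$$Z\cdot\OWA(\pi)=\sum_{l\in[m]}F_l(\pi),\qquad F_l(\pi)=\int_0^\infty R_l\Big(\frac{N(\pi,B^{-l}\tau)}{q_lK}\Big)\,d\tau .$$

Suppose that $G$ is $\gamma$-spreading, and fix a schedule $\pi$. Let $e_l$ be the first time at which the completed $X$-jobs of copy $l$ have density at least $\gamma$. By that time the machine has spent at least $1-\gamma$ on copy $l$. So the $s$th smallest of the numbers $e_l$ is at least $s(1-\gamma)$. For $\tau<e_l$ we have $N(\pi,B^{-l}\tau)\geq(1-\gamma)(1+\epsilon)q_lK\geq q_lK$. Hence $F_l(\pi)\geq e_l$ and
\begin{equation}
\label{logno}
Z\cdot\OPT\geq(1-\gamma)m(m+1)/2\geq m^2/3 .
\end{equation}

Suppose that $G$ is $\gamma$-ordered. Define
$$\xi_l(\tau)=\max\Big\{\frac\tau{2m},\ \sqrt{2^{-l}\,[\tau/8-2^{-l}]^+}\Big\}.$$
The second term is positive only if $2^{-l}<\tau/8$. Summing a geometric series gives
$$\sum_{l\in[m]}\xi_l(\tau)\leq\frac\tau2+\frac{\tau/8}{1-2^{-1/2}}\leq\tau.$$
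Give the $Y$-job with position $\xi$ in copy $l$ the deadline $\min\{\tau:\xi_l(\tau)\geq\xi\}$. The jobs with deadlines at most $\tau$ have total processing time at most $\tau$. So the schedule $\pi$ that sorts these jobs by deadlines meets all of them. In $\pi$, every job $x$ of copy $l$ with $r(x)\leq\xi_l(\tau)$ is completed by time~$\tau$.

We now bound $F_l(\pi)$. All completion times are at most $m$. So the integrand vanishes for $\tau\geq mB^m$, and the groups $l'>l$ do not contribute to $N(\pi,B^{-l}\tau)$ for $\tau\geq m/B=1/h$. The groups $l'<l$ contain at most $2\epsilon q_lK$ scenarios in total. By~(\ref{ordered}),
$$F_l(\pi)\leq\frac1h+\int_0^{mB^m}R_l\big((1+\epsilon)[1-\xi_l(\tau)+\epsilon/2]^++2\epsilon\big)\,d\tau .$$
The right-hand side does not depend on $G$. We have $\xi_l(\tau)>0$ for $\tau>0$, and $R_l$ is continuous on $[0,1)$. By bounded convergence, the integral tends to $\int_0^{mB^m}R_l([1-\xi_l(\tau)]^+)\,d\tau$ as $\epsilon\to0$. Write $a=2^l$. For $\xi>0$ we have $R_l([1-\xi]^+)\leq(a/h)e^{-a\xi/2}$. Moreover, $\xi_l(8/a+8a\xi^2)\geq\xi$. So the limit is at most
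$$\frac ah\Big(\frac8a+\int_0^\infty16a\xi\,e^{-a\xi/2}\,d\xi\Big)=\frac{72}h .$$
Fix $\epsilon$, depending only on $m$, so that $F_l(\pi)\leq74/h$ for all $l$. Then $Z\cdot\OPT\leq74m/h$. Comparing this with~(\ref{logno}) gives a gap of $mh/222$.
\end{proof}

\subsection{The median without precedence constraints}

\begin{thm}
\label{thmmed}
There is a constant $a$ such that, assuming ETH, \textsc{Min-Median}~$1||\sum C_j$ with uncertain processing times is not approximable within $n^{1/(\log\log n)^a}$.
\end{thm}
\begin{proof}
We use the following theorem of Manurangsi~\cite{MA17}. There is a constant $b$ such that, under ETH, no polynomial algorithm can distinguish, for an $n$-vertex graph and an integer $q$, whether the graph has a clique of size $q$, or every $q$ vertices span at most $\delta\binom q2$ edges, where $\delta=n^{-1/(\log\log n)^b}$. Let $E$ be the edge set and $s=\binom q2$. We may assume that $1\leq s\leq|E|$.

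By the transformation recalled in Section~\ref{secform}, it is enough to construct an instance with unit processing times and uncertain weights. The jobs are the vertices. For each edge form a scenario with weight $1$ on its two ends and $0$ elsewhere. Add $|E|-s$ null scenarios, and $s-1$ scenarios in which all weights equal $2n$. The median cost of a schedule is then the $s$th smallest of its costs under the edge scenarios.

If there is a clique of size $q$, then processing it first gives a median of at most $2q$. In the other case, consider a schedule with median $\theta$. Its first $t=\min\{\theta,n\}$ jobs span at least $s$ edges, so $t\geq q$. Averaging over the $q$-element subsets of these jobs gives $s\leq\delta\binom t2$. Hence $\theta\geq q/\sqrt{2\delta}$. The gap is at least $1/\sqrt{8\delta}$, and we can take $a=b+1$.
\end{proof}

\section{Approximation algorithms}
\label{secalg}

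In this section we scale the processing times and the job weights to integers, so all costs are integers. Whenever jobs are sorted, ties are broken according to a fixed feasible schedule. Sorting by any key that is nondecreasing along the precedence constraints then gives a feasible schedule.

\subsection{Merging and rounding}

We start with a standard way of combining schedules.

\begin{lem}
\label{lemmerge}
Schedules $\pi_1,\dots,\pi_m$ can be merged in polynomial time into a schedule $\pi$ such that $f(\pi,S_i)\leq m\,f(\pi_l,S_i)$ for all $i\in[K]$ and $l\in[m]$.
\end{lem}
\begin{proof}
Sort the jobs by $e_j=\min_lC_j(\pi_l)$. This key is nondecreasing along the precedence constraints. Job $j$, and each job before it, is completed by time $e_j$ in at least one of the given schedules. So these jobs have total processing time at most $me_j$.
\end{proof}

Fix a rational $\eta>0$. Consider the grid $0,1,(1+\eta),(1+\eta)^2,\dots$, which ends at its first point $\tau_{\max}\geq\sum_jp_j$. A \emph{fractional schedule} $z$ is a family of nondecreasing, right-continuous functions $z_j:[0,\infty)\to[0,1]$, $j\in J$, which change their values only at grid points and satisfy
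\begin{equation}
\label{frac}
\begin{array}{ll}
z_j(\tau_{\max})=1 & j\in J,\\
z_j(\tau)\geq z_{j'}(\tau) & j\rightarrow j',\ \tau\geq0,\\
\sum_{j\in J}p_jz_j(\tau)\leq(1+\eta)\tau & \tau\geq0.
\end{array}
\end{equation}
The value $z_j(\tau)$ is the fraction of job $j$ done by time $\tau$. It is enough to impose~(\ref{frac}) at the grid points. For $u\in[0,1]$ define
$$L_i(z,u)=\sum_{j\in J}w_j(S_i)\int_0^\infty[u-z_j(\tau)]^+\,d\tau .$$
For a fixed $\theta\geq0$, the inequality
\begin{equation}
\label{serve}
L_i(z,u)\leq\theta u
\end{equation}
will express that the cost under $S_i$ is at most $\theta$ to the degree $u$. The integral is a finite sum over the grid. Introducing a variable for each term $[u-z_j(\tau)]^+$ turns~(\ref{serve}) into linear constraints in $z$ and $u$ jointly. Their number is polynomial in the input size and $1/\eta$.

Every schedule $\pi$ defines a fractional schedule $z^\pi$, in which $z^\pi_j$ jumps from $0$ to $1$ at the largest grid point not exceeding $C_j(\pi)$. Constraints~(\ref{frac}) hold because the completion times are integers. We have $L_i(z^\pi,u)\leq u\,f(\pi,S_i)$. So $z^\pi$ satisfies~(\ref{serve}) with $u=1$ if $f(\pi,S_i)\leq\theta$, and with $u=0$ in any case.

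Conversely, for a fractional schedule $z$ and $u\in(0,1]$, let $\pi(z,u)$ be the schedule that sorts the jobs by
$$M_j(u)=\int_0^\infty[1-z_j(\tau)/u]^+\,d\tau .$$
It is feasible by the second constraint in~(\ref{frac}). Note that it depends neither on a scenario nor on~$\theta$.

\begin{lem}
\label{lemround}
If $0<u\leq u'\leq1$ and $L_i(z,u')\leq\theta u'$, then $f(\pi(z,u),S_i)\leq2(1+\eta)\theta/u$.
\end{lem}
\begin{proof}
Let $C$ be the completion time of job $j$ in $\pi(z,u)$, and let $D$ consist of $j$ and the jobs before it. Then
$$C\,M_j(u)\geq\sum_{j'\in D}p_{j'}M_{j'}(u)\geq\int_0^\infty\Big[C-\frac{(1+\eta)\tau}u\Big]^+d\tau=\frac{uC^2}{2(1+\eta)},$$
where the second inequality uses the last constraint in~(\ref{frac}). Hence $C\leq2(1+\eta)M_j(u)/u$. Since $M_j$ is nondecreasing in $u$,
$$\sum_{j\in J}w_j(S_i)M_j(u)\leq\sum_{j\in J}w_j(S_i)M_j(u')=L_i(z,u')/u'\leq\theta,$$
and the lemma follows.
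\end{proof}

\subsection{The $k$th largest cost criterion}

The next theorem matches the lower bound of Theorem~\ref{thmhbi}.

\begin{thm}
\label{thmbi}
For all $\kappa>1$ and $\epsilon>0$, \textsc{Min-Quant}$(k)$~$\cP$ has a $\big(\kappa,\frac{2\kappa}{\kappa-1}+\epsilon\big)$-approximation algorithm.
\end{thm}
\begin{proof}
By decreasing $\kappa$ slightly, we may assume that it is rational. For an integer $\theta\geq0$ consider the linear system consisting of~(\ref{frac}) and
$$L_i(z,u_i)\leq\theta u_i,\quad 0\leq u_i\leq1\quad(i\in[K]),\qquad\sum_{i\in[K]}(1-u_i)\leq k-1 .$$
An optimal schedule shows that the system is feasible for $\theta=\OPT$. Feasibility is monotone in $\theta$, so binary search finds a solution with $\theta\leq\OPT$. Return $\pi(z,u)$ for $u=1-1/\kappa$. Each scenario with $u_i<u$ contributes more than $1/\kappa$ to the last sum, so there are at most $\kappa(k-1)$ of them. By Lemma~\ref{lemround}, the cost under every other scenario is at most $(1+\eta)\frac{2\kappa}{\kappa-1}\OPT$. It remains to choose $\eta$ small enough.
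\end{proof}

The proof also works when the scenarios have arbitrary probabilities, as in~\cite{KZ19}. The last constraint is then replaced by $\sum_i\Pr[S_i](1-u_i)\leq q$, where $q<1/\kappa$. The value at risk of the returned schedule at level $1-\kappa q$ is at most $\frac{2\kappa}{\kappa-1}+\epsilon$ times the optimal value at risk at level $1-q$.

\subsection{The OWA criterion}

For general weights we do not know how many scenarios should exceed each cost level. We let the linear program choose a probability distribution over this number, separately for each level. In the next lemma $\pmb v$ can be any nonnegative vector; its sum need not be~1.

For each $i\in[K]$ let $\rho_i$ be a 2-approximate schedule for the deterministic problem under $S_i$~\cite{HA97,SH96}. Put $o_i=f(\rho_i,S_i)/2$. Every schedule has cost at least $o_i$ under $S_i$.

\begin{lem}
\label{lemlp}
One can compute in polynomial time a fractional schedule $z$ with $\eta=1$, and piecewise constant functions $c:[0,\infty)\to\{0,\dots,K\}$ and $g_i:[0,\infty)\to[0,1]$, $i\in[K]$, such that for all $\theta\geq0$ and $i\in[K]$:
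\begin{enumerate}
\item[(i)] $\int_0^\infty V(c(t))\,dt\leq4\,\OPT$;
\item[(ii)] $\sum_{i'\in[K]}(1-g_{i'}(\theta))\leq c(\theta)$;
\item[(iii)] if $0<u\leq g_i(\theta)$, then the schedule $\sigma_u=\pi(z,u/2)$ satisfies $f(\sigma_u,S_i)\leq8\theta/u$;
\item[(iv)] if $\theta<o_i$, then $g_i(\theta)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\theta_0=0$ and $\theta_l=2^{l-1}$ for $l\geq1$. Let $\Lambda\geq1$ be the first index with $\theta_\Lambda\geq(\sum_jp_j)\max_i\sum_jw_j(S_i)$, so that no cost exceeds $\theta_\Lambda$. Solve the following linear program, in which $0\leq l<\Lambda$, $0\leq s\leq K$ and $i\in[K]$:
\begin{equation}
\label{lp}
\begin{array}{lll}
\min & \sum_l(\theta_{l+1}-\theta_l)\sum_sV(s)x_{ls}\\
& \text{Constraints~(\ref{frac})}\\
& \sum_sx_{ls}=1 & \text{for all }l\\
& 0\leq a_{ils}\leq x_{ls} & \text{for all }i,l,s\\
& \sum_ia_{ils}=(K-s)x_{ls} & \text{for all }l,s\\
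& u_{il}=\sum_sa_{ils} & \text{for all }i,l\\
& L_i(z,u_{il})\leq\theta_lu_{il} & \text{for all }i,l\\
& u_{il}=0 & \text{if }\theta_l<o_i
\end{array}
\end{equation}
An optimal schedule $\pi^*$ gives a feasible solution as follows. Take $z=z^{\pi^*}$. For $s=N(\pi^*,\theta_l)$ put $x_{ls}=1$, and put $a_{ils}=1$ if $f(\pi^*,S_i)\leq\theta_l$. All other variables $x$ and $a$ are $0$. For $\theta\in[\theta_l,\theta_{l+1})$ we have $N(\pi^*,\theta_l)\leq N(\pi^*,\theta/2)$; for $l=0$ this uses the integrality of the costs. By~(\ref{layer}), the optimal value of~(\ref{lp}) is at most $2\,\OPT$.

Take an optimal solution of~(\ref{lp}). Let $c_l$ be the smallest integer with $X_l:=\sum_{s\leq c_l}x_{ls}\geq1/2$. For $\theta\in[\theta_l,\theta_{l+1})$, $l<\Lambda$, define
$$c(\theta)=c_l,\qquad g_i(\theta)=\frac1{X_l}\sum_{s\leq c_l}a_{ils}.$$
For $\theta\geq\theta_\Lambda$ put $c(\theta)=0$ and $g_i(\theta)=1$. Then (ii)--(iv) are trivial for such~$\theta$.

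By the choice of $c_l$ we have $\sum_{s\geq c_l}x_{ls}\geq1/2$. So $V(c_l)\leq2\sum_sV(s)x_{ls}$, which gives~(i). Now let $\theta\in[\theta_l,\theta_{l+1})$. Property~(ii) holds because
$$\sum_{i\in[K]}(1-g_i(\theta))=\frac1{X_l}\sum_{s\leq c_l}s\,x_{ls}\leq c_l .$$
Finally, $u_{il}\geq g_i(\theta)/2$. Together with Lemma~\ref{lemround} this gives~(iii), and together with the last constraint of~(\ref{lp}) it gives~(iv).
\end{proof}

A small $u$ makes $\sigma_u$ serve more scenarios, at a higher cost. The algorithm will merge the schedules $\sigma_u$ for a logarithmic number of values of $u$. The following inequality connects its cost with the index.

\begin{lem}
\label{lemineq}
Let $W_1,\dots,W_K\geq0$ and $r\geq0$. Define
$$s(\theta)=|\{i:W_i>\theta\}|,\qquad\Psi(\tau)=\sum_{i:\,W_i>\tau}\Big(1-\frac\tau{W_i}\Big),\qquad T(r)=\int_{\{\theta\geq0:\ s(\theta)>r\}}\Big(1-\frac r{s(\theta)}\Big)d\theta .$$
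If $\tau\geq0$ and $\Psi(\tau)\leq r$, then $T(r)\leq2\tau$.
\end{lem}
\begin{proof}
The domain of integration is an interval $[0,M)$, possibly empty. Its part below $\tau$ contributes at most $\tau$, so assume that $M>\tau$. If $W_i>\tau$, then $\min\{W_i,M\}-\tau\leq M(1-\tau/W_i)$, as one checks separately for $W_i\leq M$ and $W_i>M$. Therefore
$$\int_\tau^Ms(\theta)\,d\theta=\sum_{i:\,W_i>\tau}\big(\min\{W_i,M\}-\tau\big)\leq M\Psi(\tau)\leq Mr .$$
Hence $\int_\tau^M(s(\theta)-r)\,d\theta\leq r\tau$. On $[\tau,M)$ we have $s(\theta)\geq\lfloor r\rfloor+1$, so this interval also contributes at most $\tau$ to $T(r)$.
\end{proof}

We can now prove the main result.

\begin{thm}
\label{thmmain}
For arbitrary weights $\pmb v$, \textsc{Min-Owa}~$\cP$ is approximable within $O(H\log2H)$, where $H=H(\pmb v)$.
\end{thm}
\begin{proof}
Put $m=\lceil\log H\rceil+3$ and $u_0=2^{1-m}$, so that $u_0\leq1/(4H)$.

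Assume first that $v_K=0$, and allow the weights to have any sum. Then
\begin{equation}
\label{hardy}
sV(s)\leq H\sum_{k=1}^sV(k)\qquad\text{for all }s\in[K].
\end{equation}
For $s<K$ this is the definition of $H$. For $s=K$ it follows by adding $V(K)\leq H\,V(K)$ to the case $s=K-1$, since $V(K)=V(K-1)$.

Apply Lemma~\ref{lemlp}, and merge the $m$ schedules $\sigma_u$, $u\in\{1,1/2,\dots,u_0\}$, into a schedule $\pi$ by Lemma~\ref{lemmerge}. Put $W_i=f(\pi,S_i)/(16m)$ and use the notation of Lemma~\ref{lemineq}. If $g_i(\theta)\geq u_0$, then one of the chosen values $u$ lies in $(g_i(\theta)/2,g_i(\theta)]$. By~(iii), $W_i\leq\theta/g_i(\theta)$. Thus, whenever $W_i>\theta$, we have $g_i(\theta)\leq\max\{u_0,\theta/W_i\}$, and so $1-g_i(\theta)\geq(1-u_0)(1-\theta/W_i)$. Now~(ii) gives
\begin{equation}
\label{cpsi}
c(\theta)\geq(1-u_0)\Psi(\theta)\qquad\text{for all }\theta\geq0 .
\end{equation}

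For $k\in[K]$ let $r_k=(k-1)/(1-u_0)$. If $\theta<T(r_k)/2$, then $\Psi(\theta)>r_k$ by Lemma~\ref{lemineq}. Since $c(\theta)$ is an integer, (\ref{cpsi}) then gives $c(\theta)\geq k$. Consequently,
\begin{equation}
\label{lowc}
\int_0^\infty V(c(\theta))\,d\theta\geq\frac12\sum_{k\in[K]}v_kT(r_k)=\frac12\int_{\{\theta\geq0:\ s(\theta)\geq1\}}\ \sum_{k\in[K]}v_k\Big[1-\frac{r_k}{s(\theta)}\Big]^+d\theta .
\end{equation}
For $k\leq s$ we have $r_k/s\leq(k-1)/s+2u_0$. Together with~(\ref{hardy}) this shows that, for every $s\in[K]$,
$$\sum_{k\in[K]}v_k\Big[1-\frac{r_k}s\Big]^+\geq\sum_{k=1}^sv_k\frac{s-k+1}s-2u_0V(s)=\frac1s\sum_{k=1}^sV(k)-2u_0V(s)\geq\frac{V(s)}{2H}.$$
Substituting this into~(\ref{lowc}), and using~(i) and~(\ref{layer}), we get
$$4\,\OPT\geq\frac1{4H}\int_0^\infty V(s(\theta))\,d\theta=\frac{\OWA(\pi)}{64Hm}.$$
So $\pi$ is a $256Hm$-approximate schedule.

For general weights write $\OWA(\pi)=\OWA'(\pi)+v_K\min_if(\pi,S_i)$, where $\OWA'$ uses the weights $(v_1,\dots,v_{K-1},0)$. These weights have the same index, so the first term can be minimized within $256Hm$. The schedule $\rho_i$ with the smallest $o_i$ minimizes the second term within~2. Merging the two schedules gives the ratio $512Hm$.
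\end{proof}

We have not optimized the constants, and for nonincreasing weights the ratio~2 of~\cite{KZ16} is better. We now combine Theorem~\ref{thmmain} with the lower bounds.

\begin{cor}
\label{cordich}
Let $Q$ be a quantifier. If there is a constant $C$ such that $Q(t)\leq C\,Q(t/2)$ for all $t\in(0,1)$, then \textsc{Min-Owa}$_Q$~$\cP$ is approximable within a constant. Otherwise, assuming SSEH, it is not approximable within any constant unless P=NP.
\end{cor}
\begin{proof}
By Theorems~\ref{thmhq} and~\ref{thmmain} and by~(\ref{hvq}), it is enough to show that the condition is equivalent to $H(Q)<\infty$. If it holds with $C\geq1$, then $\int_0^qQ\geq(q/2)Q(q/2)\geq qQ(q)/(2C)$, so $H(Q)\leq2C$. Conversely, let $H(Q)<\infty$ and $b=1/(2H(Q))$. For $q\in(0,1)$,
$$2bq\,Q(q)\leq\int_0^qQ(t)\,dt\leq q\,Q((1-b)q)+bq\,Q(q).$$
Hence $Q((1-b)q)\geq b\,Q(q)$. Applying this $\lceil1/b\rceil$ times gives the condition.
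\end{proof}

By Theorem~\ref{thmhlog}, the logarithm in Theorem~\ref{thmmain} cannot be removed in general, assuming SSEH and P$\neq$NP. It can be removed for the power quantifiers, which generate nondecreasing weights.

\begin{cor}
\label{corpow}
Let $Q(t)=t^d$ for a positive integer $d$. Then \textsc{Min-Owa}$_Q$~$\cP$ is approximable within $32e(d+1)$. Assuming SSEH, it is not approximable within any constant less than $d+1$ unless P=NP.
\end{cor}
\begin{proof}
The lower bound follows from Theorem~\ref{thmhq}, since $H(Q)=d+1$. For the upper bound take $\sigma_u$ from Lemma~\ref{lemlp} with $u=1/(d+1)$. By~(iii), a scenario with $f(\sigma_u,S_i)>8\theta/u$ has $g_i(\theta)<u$. By~(ii), $N(\sigma_u,8\theta/u)\leq(1+1/d)c(\theta)$. So $V(N(\sigma_u,8\theta/u))\leq eV(c(\theta))$, and the claim follows from~(\ref{layer}) and~(i).
\end{proof}

\subsection{A ratio independent of the weights}

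For the median the index is of order $K$. The following result is better for such weights.

\begin{thm}
\label{thmsqrt}
For arbitrary weights $\pmb v$, \textsc{Min-Owa}~$\cP$ is approximable within $64\lceil\sqrt K\rceil$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lemlp}. Put $u=1/\lceil\sqrt K\rceil$ and $e_i=u\,f(\sigma_u,S_i)/8$. Let $I_i=[o_i,e_i)$, which may be empty. Let $D(\theta)$ be the number of scenarios with $\theta<o_i$, and let $E(\theta)$ be the number of scenarios with $\theta\in I_i$. By~(iii), $g_i(\theta)<u$ for $\theta<e_i$. So~(ii) and~(iv) give $c(\theta)\geq D(\theta)+(1-u)E(\theta)$. As $c(\theta)$ is an integer,
\begin{equation}
\label{cde}
c(\theta)\geq D(\theta)+E(\theta)-\lfloor uE(\theta)\rfloor .
\end{equation}

We now choose a few scenarios that will be served individually. Consider the linear program
$$\min\sum_{i\in[K]}y_i\quad\text{subject to}\quad\sum_{i:\,\theta\in I_i}y_i\geq\lfloor uE(\theta)\rfloor\quad(\theta\geq0),\qquad0\leq y_i\leq1\quad(i\in[K]).$$
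It is enough to write the constraints at the endpoints of the intervals. When these are sorted, each column has consecutive ones, so the matrix is totally unimodular. The solution $y_i=u$ is feasible. Hence we can find in polynomial time a set $R\subseteq[K]$ with $|R|\leq uK$, such that every $\theta$ lies in at least $\lfloor uE(\theta)\rfloor$ intervals $I_i$ with $i\in R$.

Merge the schedules $\rho_i$, $i\in R$, and merge the result with $\sigma_u$ into a schedule $\pi$. If $R$ is empty, take $\pi=\sigma_u$. By Lemma~\ref{lemmerge}, $f(\pi,S_i)\leq16e_i/u$ for all $i$, and $f(\pi,S_i)\leq4uKo_i\leq16o_i/u$ for $i\in R$. So $f(\pi,S_i)>16\theta/u$ is possible only if $\theta<o_i$, or if $\theta\in I_i$ and $i\notin R$. By~(\ref{cde}), $N(\pi,16\theta/u)\leq c(\theta)$ for all $\theta$. Now~(\ref{layer}) and~(i) give $\OWA(\pi)\leq64\,\OPT/u$.
\end{proof}

\section{Conclusion and open problems}

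We have studied $1|prec|\sum w_jC_j$ with uncertain job weights or uncertain processing times under an arbitrary OWA criterion. Convexity of the criterion is not needed for a constant ratio. Assuming SSEH and P$\neq$NP, the best ratio for a quantifier with a finite index $H$ lies between $H$ and $O(H\log2H)$, and no constant ratio exists when the index is infinite. Under the same assumptions we have found the exact trade-off between the cost and the number of disregarded scenarios for quantiles.

Several questions remain open. Theorems~\ref{thmhbi}--\ref{thmhlog} use precedence constraints, and the thresholds for $1||\sum C_j$ may be smaller. We do not know whether SSEH can be removed from these theorems. For the median there is a gap between Theorems~\ref{thmmed} and~\ref{thmsqrt}. The ratio known for Minimum $k$-Union~\cite{CDM17} suggests $K^{1/4+\epsilon}$ as a target. Finally, our relaxation uses a time axis common to all scenarios, so it does not apply when processing times and job weights are both uncertain. It would be interesting to know which quantifiers admit a polylogarithmic ratio in that case.

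\end{document}
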